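\documentclass[onecolumn, conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\D}{\mathbf{D}_{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Cost of Limited Delay in Channel Simulation \\ and Lossy Coding of Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A streaming channel simulator reads an i.i.d.\ sequence and, using common randomness, commits in order to the outputs of a memoryless channel, each at most $d$ samples after the corresponding input. We study the least possible excess of its rate over the mutual information, allowing unbounded memory and variable-length coding. For the Gaussian channel with a non-constant input of finite variance, this excess is $\frac{\ln d}{2d}+O(\frac1d)$ nats per sample. If only the mean delay is bounded by $d$, it is $\frac{\ln d}{4d}+O(\frac1d)$. Block codes attain both values, so tree, trellis and sliding-window constructions can gain at most $O(1/d)$. The two laws hold whenever the mutual information is finite and the information density has finite, nonzero variance given the output. They also give the gap to the rate-distortion function for the i.i.d.\ Gaussian source under squared error, and for i.i.d.\ finite-alphabet sources under a non-degeneracy condition. The lower bounds follow from one inequality between the rate of a code and the distribution of its delay.
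\end{abstract}

\section{Introduction}

In channel simulation, an encoder observes $X\sim P_X$ and sends a short message from which a decoder produces $Y\sim P_{Y|X}$. It serves as a substitute for quantization in learned compression \cite{agustsson}, and as a way to compress privacy mechanisms \cite{li_survey}. With common randomness, the rate needed for a long i.i.d.\ sequence is $I(X;Y)$ per sample \cite{bennett,li_elgamal}. Any rate spent above this is called excess information.

Kobus, Theis and G\"und\"uz \cite{kobus} reduce the excess information of approximate Gaussian channel simulation by rotating a block of samples and quantizing it with a dithered lattice. Their bound falls from $0.255$ bits per sample for the integer lattice to $0.084$ bits for the Leech lattice. The price is delay, since no output is available until the whole block has arrived. For block codes this trade-off is well understood. Exact simulation of $n$ uses of a non-singular channel has total excess $(\frac12+o(1))\ln n$ \cite{sriramu,flamich}, and $\frac12\ln n+O(1)$ is achievable \cite{li_constant}. Fixed-rate lossy block codes have the same leading redundancy \cite{zhang}.

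A bound on the delay does not force a block structure, however. Trellis-coded quantizers \cite{marcellin} and sliding-block codes \cite{gray} have no block boundaries, and a general code may remember its entire past. In lossless coding this freedom is very valuable: redundancy decays exponentially with the delay, while for block codes it decays polynomially \cite{shayevitz}. In channel coding without feedback it does not overcome the sphere-packing exponent of a symmetric channel \cite{sahai}. For lossy coding of i.i.d.\ sources, Neuhoff and Gilbert \cite{neuhoff} showed that memory is useless at zero delay; see \cite{linder} for stationary sources at high resolution. For positive look-ahead, Asnani and Weissman \cite{asnani} characterize a related real-time problem by dynamic programming. To our knowledge, the speed at which codes with unbounded memory can approach the Shannon limit as the delay grows has not been determined, either for quantization or for channel simulation.

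We determine it for i.i.d.\ sources and codes that commit to their outputs in order. Our results are the following.
\begin{itemize}
\item Under a non-degeneracy condition, a code with excess $\eps$ that decides a fraction $p(L)$ of its outputs within delay $L$ satisfies $\frac12p(L)\ln L\le L\eps+C$ for all $L$ (Theorem~\ref{thm:main}).
\item Suppose that $I(X;Y)$ is finite and that the information density has finite, nonzero variance given $Y$, as it does for the Gaussian channel with a non-constant input of finite variance. The least excess information of exact simulation is then $\frac{\ln d}{2d}+O(\frac1d)$ at maximal delay $d$, and $\frac{\ln d}{4d}+O(\frac1d)$ at mean delay $d$. If that variance is zero, the least excess at maximal delay $d$ is either $\Theta(1/d)$ or identically zero (Theorem~\ref{thm:sim}).
\item The same two expansions give the gap to the rate-distortion function for the quadratic Gaussian problem and for non-degenerate finite-alphabet problems (Theorem~\ref{thm:rd}).
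\end{itemize}
The upper bounds come from known block codes. The contribution is the converse.

{\textbf{Notation.}} Information is measured in nats, and all alphabets are standard Borel spaces. We write $X_s^t=(X_s,\dots,X_t)$ and $X^t=X_1^t$. An expression such as $P(Y^t|W)$ denotes the conditional probability of the observed value of $Y^t$. A conditional entropy is infinite unless the conditional law is almost surely discrete. Euler's constant is $\gamma$.

\section{Streaming codes}

Throughout, $X_1,X_2,\dots$ are i.i.d.\ with law $P_X$.

\begin{definition}[Streaming code]
A streaming code consists of common randomness $W$ independent of the source, outputs $Y_1,Y_2,\dots$, and integer decision times $T_1\le T_2\le\cdots$ with $t\le T_t<\infty$. For all $t$ and $u$, the event $\{T_t\le u\}$ and the value of $Y_t$ on this event are measurable functions of $(W,X^u)$. The rate and the delay profile of the code are
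\begin{equation}
R=\limsup_{N\to\infty}\frac1N H(Y^N|W),\qquad
p(L)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\pr{T_t\le t+L}.
\end{equation}
For an integer $d\ge0$, the code has \emph{maximal delay} $d$ if $T_t\le t+d$ almost surely for all $t$. It has \emph{mean delay} $d$ if $\limsup_N\frac1N\sum_{t\le N}\E[T_t-t]\le d$.
\end{definition}

Measuring rate by output entropy follows \cite{neuhoff}, and it makes a converse as strong as possible. If $Y^N$ is recovered from a prefix-free message and $W$ includes all private randomness, the expected length of that message is at least $H(Y^N|W)$. No delay is charged for entropy coding.

The code \emph{simulates} $P_{Y|X}$ if the pairs $(X_t,Y_t)$ are i.i.d.\ with law $P_XP_{Y|X}$. When $I=I(X;Y)$ is finite, its excess information is $R-I$, and we put
\begin{equation}\label{eq:V}
\iota(x,y)=\ln\frac{dP_{XY}}{d(P_X\times P_Y)}(x,y),\qquad V=\E\big[\Var[\iota(X,Y)\,|\,Y]\big].
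\end{equation}
The channel is called singular if $V=0$ \cite{sriramu}. Let $\Delta_n$ be the infimum of $H(Y^n|W)-nI$ over exact simulations of $n$ channel uses in which $Y^n$ is a function of $(W,X^n)$.

The next bound is due to Li and uses the Poisson functional representation of \cite{li_elgamal}. We include a short proof.

\begin{proposition}[Corollary 9 in \cite{li_constant}]\label{prop:block}
If $I$ and $V$ are finite, then $\Delta_n\le\frac12\ln\big(2\pi e(nV+\pi^2/6)\big)-\gamma$.
\end{proposition}

\begin{proof}
Extend $\iota$ additively to blocks. Let $W=(\bar Y_i,\tau_i)_i$ be a Poisson process whose intensity is the product of $P_Y^{n}$ and Lebesgue measure on $(0,\infty)$. Let $K$ minimize $\tau_ie^{-\iota(X^n,\bar Y_i)}$, and set $Y^n=\bar Y_K$. By the mapping theorem, $Y^n$ has the required conditional law, and $\tau_K=\xi e^{\iota(X^n,Y^n)}$ with $\xi$ standard exponential and independent of $(X^n,Y^n)$.

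Put $\mu(y^n)=\E[\iota(X^n,Y^n)|Y^n=y^n]-\gamma$. Then $\ln\tau_K-\mu(Y^n)$ has mean zero and variance $s^2=nV+\pi^2/6$. Let $f(y^n,\cdot)$ be the log-normal density with parameters $\mu(y^n)$ and $s^2$. Gibbs' inequality gives
\begin{equation}
H(K|W)\le\E[-\ln f(\bar Y_K,\tau_K)]+\E\ln\sum_i f(\bar Y_i,\tau_i).
\end{equation}
The sum has mean one, so the last term is at most zero. The first term equals $nI-\gamma+\frac12\ln(2\pi es^2)$.
\end{proof}

Repeating this construction independently on consecutive blocks gives maximal delay $n-1$ and mean delay $(n-1)/2$. Taking $n=d+1$ and $n=2d+1$, we obtain codes with excess information at most
\begin{equation}\label{eq:upper}
\frac{\ln d}{2d}+O\Big(\frac1d\Big)\ \text{ at maximal delay } d,\qquad
\frac{\ln d}{4d}+O\Big(\frac1d\Big)\ \text{ at mean delay } d.
\end{equation}
Sending each block at once with a prefix code adds at most one bit per block, which does not affect (\ref{eq:upper}).

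\section{Outline of the converse}

A first lower bound comes from extending the conditioning argument of \cite{neuhoff}: the look-ahead samples can be treated as common randomness.

\begin{proposition}\label{prop:window}
Let $I<\infty$. A code with maximal delay $d$ that simulates $P_{Y|X}$ satisfies $R-I\ge\Delta_k/(k+d)$ for every $k\ge1$.
\end{proposition}

\begin{proof}
For $s\ge0$, let $A=X_{s+1}^{s+k}$, $B=X_{s+k+1}^{s+k+d}$ and $M=Y_{s+1}^{s+k}$. Then $M$ is a function of $A$ and $W'=(W,X^s,B)$, and $W'$ is independent of $A$. For $N\ge s+k+d$,
\begin{align}
I(A,B;Y^N|X^s,W)&=I(B;Y^N,X^s,W)+I(A;Y^N|W')\nonumber\\
&\ge dI+H(M|W')\ge(k+d)I+\Delta_k.
\end{align}
Sum over consecutive windows and use $H(Y^N|W)\ge I(X^N;Y^N|W)$.
\end{proof}

Combined with the block converse of \cite{flamich} and $k\approx d/\ln d$, this already gives the leading term at maximal delay $d$. However, even the best choice of $k$ falls short of (\ref{eq:upper}) by about $(\ln\ln d)/(2d)$, and the argument does not cover random delays. Our main inequality removes both limitations. To treat simulation and quantization together, we state it for a general test function.

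Let $\iota(x,y)\in[-\infty,\infty)$ now be any measurable function for which
\begin{equation}
Q_y(dx)=e^{\iota(x,y)}P_X(dx)
\end{equation}
is a probability measure for every $y$. Write $m(y)$, $v(y)$ and $\chi_y$ for the mean, variance and characteristic function of $\iota(X',y)$ when $X'\sim Q_y$. We set $v(y)=\infty$ if the second moment is infinite. Abbreviate $\iota_t=\iota(X_t,Y_t)$.

\begin{definition}[Regularity]
Let $0<a\le1$. Call $y$ \emph{$a$-good} if $|\chi_y(\theta)|\le e^{-a\theta^2}$ for $|\theta|\le a$. A code is \emph{$a$-regular} for $\iota$ if every $\iota_t$ is integrable and the following hold.
\begin{itemize}
\item[(R1)] $\limsup_N\frac1N\sum_{t\le N}\E v(Y_t)\le1/a$.
\item[(R2)] For every $k$ and any $k$ consecutive outputs, the probability that fewer than $ak$ of them are $a$-good is at most $e^{-ak}/a$.
\end{itemize}
\end{definition}

In our applications every admissible code is $a$-regular, with $a$ independent of the code.

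\begin{theorem}\label{thm:main}
For each $a\in(0,1]$ there is a constant $C$ such that every streaming code that is $a$-regular for $\iota$ satisfies
\begin{equation}\label{eq:main}
\tfrac12\,p(L)\ln L\le L\eps+C\quad\text{for all integers } L\ge1,
\qquad\text{where }\ \eps=\limsup_{N\to\infty}\frac1N\Big(H(Y^N|W)-\sum_{t=1}^N\E\iota_t\Big).
\end{equation}
\end{theorem}

The proof studies the \emph{backlog}
\begin{equation}
\beta_t=-\ln P(Y^t|X^t,W),
\end{equation}
which measures how much of the choice of $Y^t$ is left to future samples. Informally, if the backlog has spread $r$ given the outputs, then resolving it within $L$ steps costs $\ln r$. Up to terms known from the outputs, the backlog also follows the random walk $-\sum\iota_t$. Holding this walk to spread $r$ for $L$ steps costs a further $\ln(\sqrt L/r)$. We will show that the two costs add, so that $r$ cancels.

\section{KL-divergence analysis}

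Fix an $a$-regular code. We may assume $\eps<\infty$, so that $H(Y^t|W)$ is finite for every $t$. From here on, $C$ denotes constants that depend only on $a$. Define
\begin{equation}\label{eq:S}
b_t=-\ln P(Y^t|W),\qquad S_t=b_t-\beta_t-\sum_{i\le t}\iota_i,\qquad
F_t=\E S_t=I(X^t;Y^t|W)-\sum_{i\le t}\E\iota_i.
\end{equation}
Thus $F_0=0$ and $\limsup F_N/N\le\eps$. For $s\le t\le u$, let $Q_{s,t}=Q_{Y_{s+1}}\times\dots\times Q_{Y_t}$ and
\begin{equation}\label{eq:kappa}
\kappa(s,t;u)=\E\D\big(P_{X_{s+1}^t|Y^u,W}\,\big\|\,Q_{s,t}\big)
=I(X_{s+1}^t;Y^u|W)-\sum_{i=s+1}^t\E\iota_i\ \ge0.
\end{equation}

\begin{proposition}\label{prop:book}
For $s\le t\le t'\le u$,
\begin{align}
F_t-F_s&\ge I(X^s;X_{s+1}^t|Y^s,W)+\kappa(s,t;t),\label{eq:split}\\
F_t-F_s&\ge\E\D\big(P_{X_{s+1}^t|X^s,Y^t,W}\,\big\|\,Q_{s,t}\big),\label{eq:cond}\\
F_t-F_s&\ge\E|S_t-S_s|-1,\label{eq:abs}\\
\kappa(s,t';u)&\ge\kappa(s,t;u)+\kappa(t,t';u).\label{eq:super}
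\end{align}
In particular, $F_t$ is nondecreasing and $\eps\ge0$.
\end{proposition}

\begin{proof}
Condition on $W$ throughout, and put $A=X^s$ and $B=X_{s+1}^t$. Since $A$ and $B$ are independent,
\begin{equation}
I(A,B;Y^t)\ge I(B;Y^t)+I(A;Y^s|B)=I(B;Y^t)+I(A;Y^s)+I(A;B|Y^s),
\end{equation}
which gives (\ref{eq:split}). The right side of (\ref{eq:cond}) is $I(B;Y^t|A)-\sum_{i=s+1}^t\E\iota_i$, and $I(B;Y^t|A)\le I(A,B;Y^t)-I(A;Y^s)$. This gives (\ref{eq:cond}).

Given $Y^t$, the difference $S_t-S_s$ is the log-likelihood ratio of $P_{A,B|Y^t}$ to $P_{A|Y^s}\times Q_{s,t}$. Hence $\E e^{-(S_t-S_s)}\le1$. As $x\le e^{x-1}$, the negative part of $S_t-S_s$ has mean at most $1/e$, and (\ref{eq:abs}) follows. Finally, (\ref{eq:super}) is the superadditivity of mutual information over independent blocks of the source.
\end{proof}

We measure the spread of the backlog by a smoothed version of its conditional law,
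\begin{equation}\label{eq:omega}
\omega_t(z)=\int\frac{P_{\beta_t|Y^t,W}(dz')}{1+(z-z')^2}.
\end{equation}
This function is determined by $(W,Y^t)$ and satisfies $0<\omega_t\le1$, $\int\omega_t=\pi$ and $|\omega_t'|\le\omega_t$. Fix $L\ge12$ and set
\begin{equation}
k=\lceil\sqrt L\rceil,\qquad J=\lfloor L/3\rfloor,\qquad \eta_t=\E\ln\big(1+k\,\omega_t(\beta_t)\big).
\end{equation}
Then $2J+k\le L$ and $0\le\eta_t\le\ln(1+k)$. The number $\eta_t$ is large when the backlog is concentrated on a scale much smaller than $\sqrt L$.

The next proposition bounds the cost of a decision. It is a version, restricted to an event, of the lower bound on excess functional information in \cite{li_elgamal,flamich}. The future samples take the place of the common randomness.

\begin{proposition}\label{prop:decide}
For every $t\ge1$,
\begin{equation}
I(X^t;X_{t+1}^{t+L}|Y^t,W)\ge\pr{T_t\le t+L}\ln k-\eta_t-2.
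\end{equation}
\end{proposition}

\begin{proof}
Condition on $W$, and write $A=X^t$, $B=X_{t+1}^{t+L}$, $M=Y^t$ and $\mathcal E=\{T_t\le t+L\}$. The mutual information is the mean of
\begin{equation}
\Theta=\ln\frac{P(M|A,B)\,P(M)}{P(M|A)\,P(M|B)}.
\end{equation}
Since decisions are made in order, $P(M|A,B)=1$ on $\mathcal E$. On this event we therefore have $\Theta=\beta_t-\zeta$, where $\zeta=\ln(P(M|B)/P(M))$.

Let $\Psi(z)=\pr{\beta_t\le z\,|\,B,M}$ and $\mathcal A_z=\{x^t:P(M|x^t)\ge e^{-z}\}$. With respect to $P_A$, the density of $A$ given $(B,M)$ is at most $1/P(M|B)$, and its density given $M$ is $e^{-\beta_t}/P(M)$. Therefore
\begin{equation}
\Psi(z)\le\frac{P_A(\mathcal A_z)}{P(M|B)}
=e^{-\zeta}\,\E\big[e^{\beta_t}\mathbf 1\{\beta_t\le z\}\,\big|\,M\big]
\le e^{z-\zeta}\,\omega_t(z),
\end{equation}
where we used $e^{-x}\le1/(1+x^2)$ for $x\ge0$. Taking $z=\beta_t$, we find that on $\mathcal E$,
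\begin{equation}
\Theta\ge\ln\Psi(\beta_t)-\ln\omega_t(\beta_t)\ge\ln k+\ln\Psi(\beta_t)-\ln\big(1+k\omega_t(\beta_t)\big).
\end{equation}
The variable $\Psi(\beta_t)$ is at most one and stochastically dominates a uniform variable on $[0,1]$. Hence $\E[\mathbf 1_{\mathcal E}\ln\Psi(\beta_t)]\ge-1$. The complement of $\mathcal E$ contributes at least $-1/e$ to $\E\Theta$, because $\E e^{-\Theta}\le1$.
\end{proof}

The loss $\eta_t$ is paid for, on average, by the second term of (\ref{eq:split}). It is essential that this term appears below with coefficient one.

\begin{proposition}\label{prop:spread}
For $u\ge k$, let $\delta_u=3(F_u-F_{u-k})+\frac1k\sum_{i=u-k+1}^u\E v(Y_i)$. For every $t\ge1$,
\begin{equation}\label{eq:spread}
\frac1{2J}\sum_{u=t+k+1}^{t+k+2J}(\eta_u-\delta_u)\le\kappa(t,t+L;t+L)+\frac{F_{t+L}-F_t}{\sqrt k}+C.
\end{equation}
\end{proposition}

The full proof is in the Appendix. It first uses the last $k$ samples to smooth $\omega_u$ to scale $\sqrt k$. It then shows that a random walk of length $J$ spends little time near the peaks of the smoothed functions, even if its starting point is chosen after its increments are known.

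\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim is trivial if $L<12$ or $L\eps\ge\ln L$, so assume neither holds. Combining (\ref{eq:split}) with Propositions~\ref{prop:decide} and~\ref{prop:spread} cancels $\kappa$ and leaves
\begin{equation}
\pr{T_t\le t+L}\ln k\le\Big(1+\frac1{\sqrt k}\Big)(F_{t+L}-F_t)
+\frac1{2J}\sum_{u=t+k+1}^{t+k+2J}(\eta_t-\eta_u+\delta_u)+C.
\end{equation}
Average over $1\le t\le N$ and let $N\to\infty$ with $L$ fixed. The terms $\eta_t-\eta_u$ telescope, and their average vanishes because $\eta$ is bounded. Since $F$ is nonnegative and nondecreasing, we have $\sum_{t\le N}(F_{t+c+\ell}-F_{t+c})\le\ell F_{N+c+\ell}$ for fixed $c,\ell\ge0$. Together with (R1), this gives
\begin{equation}
p(L)\ln k\le L\eps+\frac{L\eps}{\sqrt k}+3k\eps+C.
\end{equation}
The two middle terms are bounded because $\eps<(\ln L)/L$. Finally, $\ln k\ge\frac12\ln L$.
\end{proof}

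\begin{corollary}\label{cor:delay}
Let $d\ge2$. An $a$-regular code satisfies $\eps\ge\frac{\ln d}{2d}-\frac Cd$ if it has maximal delay $d$, and $\eps\ge\frac{\ln d}{4d}-\frac Cd$ if it has mean delay $d$.
\end{corollary}

\begin{proof}
In the first case $p(d)=1$. In the second case, $\E[T_t-t]\ge\sum_{L=0}^{2d-1}\pr{T_t>t+L}$ implies
\begin{equation}
d\le\sum_{L=0}^{2d-1}p(L)\le2+\sum_{L=2}^{2d-1}\frac{2(L\eps+C)}{\ln L}
=\frac{4d^2\eps}{\ln d}\Big(1+O\Big(\frac1{\ln d}\Big)\Big)+O\Big(\frac d{\ln d}\Big).
\end{equation}
Solving for $\eps$ proves the claim for large $d$. Enlarging $C$ covers the remaining values.
\end{proof}

\section{Excess information analysis}

Let $\eps_{\max}(d)$ and $\eps_{\rm mean}(d)$ be the infima of $R-I$ over streaming codes that simulate $P_{Y|X}$ with maximal delay $d$ and mean delay $d$, respectively.

\begin{theorem}\label{thm:sim}
Let the source be i.i.d., and let $I$ and $V$ in (\ref{eq:V}) be finite.
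\begin{enumerate}
\item If $V>0$, then as $d\to\infty$, with constants depending on $P_{XY}$,
\begin{equation}\label{eq:laws}
\eps_{\max}(d)=\frac{\ln d}{2d}+O\Big(\frac1d\Big),\qquad
\eps_{\rm mean}(d)=\frac{\ln d}{4d}+O\Big(\frac1d\Big).
\end{equation}
\item If $V=0$ and $\Delta_1>0$, then $\Delta_1\le(d+1)\,\eps_{\max}(d)\le1.1$ for all $d\ge0$.
\item If $V=0$ and $\Delta_1=0$, then $\eps_{\max}(d)=0$ for all $d\ge0$.
\end{enumerate}
The first case includes $Y=X+G$, with $G\sim\mathcal N(0,\sigma^2)$ independent of $X$ and $\sigma>0$, for every non-constant real $X$ of finite variance.
\end{theorem}

\begin{proof}
Take $\iota$ to be the information density, modified on a null set of outputs so that every $Q_y$ is a probability measure. Then $Q_y=P_{X|Y=y}$. Every simulating code has $\E\iota_t=I$ and $\E v(Y_t)=V$, so $\eps=R-I$.

Suppose $V>0$. Whenever $0<v(y)<\infty$, we have $|\chi_y(\theta)|^2=1-v(y)\theta^2+o(\theta^2)$, so $y$ is $a$-good for all small $a$. Hence, for some $a_0$, the output $Y$ is $a_0$-good with probability $q>0$. The outputs are i.i.d., so by Hoeffding's inequality fewer than $qk/2$ out of $k$ are $a_0$-good with probability at most $e^{-q^2k/2}$. Every simulating code is therefore $a$-regular with $a=\min\{a_0,q^2/2,1/V\}$. Corollary~\ref{cor:delay} and (\ref{eq:upper}) give (\ref{eq:laws}).

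The second case follows from Proposition~\ref{prop:window} with $k=1$ and from Proposition~\ref{prop:block}, since $\frac12\ln(\pi^3e/3)-\gamma<1.1$. In the third case we simulate each sample separately.

For the Gaussian channel, $I$ is finite, and $\iota(X,Y)$ is $-G^2/(2\sigma^2)$ plus a function of $Y$. Thus $V\le\frac12$. Each posterior is equivalent to $P_X$, so $V=0$ would make $(X-y)^2$ almost surely constant for two different values of $y$. Subtracting would show that $X$ is constant.
\end{proof}

Both singular cases occur. An erasure channel with finite input alphabet has $\Delta_1=0$, because the erasures can be drawn from $W$. If $X$ is uniform on three symbols and $Y$ is uniform on the other two, then $V=0$ and $I=\ln\frac32$. Every map without fixed points has output entropy at least $\ln3-\frac23\ln2>I$, so $\Delta_1>0$.

Theorem~\ref{thm:main} controls the whole distribution of the delay. In the first case of Theorem~\ref{thm:sim}, consider codes that match the excess $\frac{\ln n}{2n}+O(\frac1n)$ of blocks of length $n$. For each fixed $x\in(0,1]$, inequality (\ref{eq:main}) gives
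\begin{equation}
p(\lfloor xn\rfloor)\le x+O(1/\ln n).
\end{equation}
The delay of the block code is uniform on $\{0,\dots,n-1\}$. Asymptotically, then, no code of the same rate improves on any quantile of its delay.

\section{Other fidelity criteria}

We now drop the requirement of an exact joint law. Given a distortion measure $\rho$, we ask only that
\begin{equation}\label{eq:dist}
\limsup_{N\to\infty}\frac1N\sum_{t\le N}\E\rho(X_t,Y_t)\le D.
\end{equation}
Let $R_{\max}(D,d)$ and $R_{\rm mean}(D,d)$ be the infima of the rate under (\ref{eq:dist}) at maximal and mean delay $d$. Let $R(D)$ be the rate-distortion function.

For finite alphabets, take $P_X$ of full support, $\rho$ finite and $D_{\min}<D<D_{\max}$. We use the standard optimality conditions \cite[Sec.~10.7]{cover}. If $P^*$ is an optimal output law, there is $\lambda>0$ such that $\alpha(x)=\sum_yP^*(y)e^{-\lambda\rho(x,y)}$ satisfies
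\begin{equation}\label{eq:kkt}
R(D)=-\lambda D-\E\ln\alpha(X),\qquad c(y):=\E\big[e^{-\lambda\rho(X,y)}/\alpha(X)\big]\le1\ \text{ for all } y.
\end{equation}
Call the problem \emph{non-degenerate} if there is no reproduction letter $y$ for which $e^{-\lambda\rho(x,y)}/\alpha(x)$ is constant in $x$. For a letter used by $P^*$, this says that its posterior differs from $P_X$. An example is a Bernoulli$(q)$ source with Hamming distortion and $0<D<\min\{q,1-q\}$.

\begin{theorem}\label{thm:rd}
Consider an i.i.d.\ $\mathcal N(0,1)$ source with squared error and $0<D<1$, or a non-degenerate finite-alphabet problem as above. As $d\to\infty$, with constants depending on the source, $\rho$ and $D$,
\begin{equation}
R_{\max}(D,d)=R(D)+\frac{\ln d}{2d}+O\Big(\frac1d\Big),\qquad
R_{\rm mean}(D,d)=R(D)+\frac{\ln d}{4d}+O\Big(\frac1d\Big).
\end{equation}
\end{theorem}

\begin{proof}
For the upper bounds, apply (\ref{eq:upper}) to an optimal test channel, which has $I=R(D)$ and $V<\infty$. For the lower bounds, we choose $\iota$ so that every code satisfying (\ref{eq:dist}) is $a$-regular for a common $a$ and has $\liminf_N\frac1N\sum_{t\le N}\E\iota_t\ge R(D)$. Then $\eps\le R-R(D)$, and Corollary~\ref{cor:delay} applies.

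In the Gaussian case take $Q_y=\mathcal N(y,D)$, that is,
\begin{equation}
\iota(x,y)=\frac12\ln\frac1D+\frac{x^2}2-\frac{(x-y)^2}{2D}.
\end{equation}
Integrability and the bound on the average of $\E\iota_t$ follow from (\ref{eq:dist}). Under $Q_y$, the variable $\iota(X',y)$ is a constant plus $y\sqrt D\,Z-(1-D)Z^2/2$, with $Z$ standard normal. A Gaussian integral gives
\begin{equation}
v(y)=Dy^2+\tfrac12(1-D)^2,\qquad|\chi_y(\theta)|\le\big(1+(1-D)^2\theta^2\big)^{-1/4}.
\end{equation}
For small $a$ every $y$ is thus $a$-good, which gives (R2). Condition (R1) follows from $\E Y_t^2\le2+2\E(X_t-Y_t)^2$.

In the finite case take $\iota(x,y)=-\lambda\rho(x,y)-\ln\alpha(x)-\ln c(y)$. The bound on the average of $\E\iota_t$ follows from (\ref{eq:dist}) and (\ref{eq:kkt}). Each $Q_y$ has full support, so non-degeneracy gives $0<v(y)<\infty$. There are finitely many letters, so (R1) and (R2) hold for small $a$.
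\end{proof}

The Gaussian case also covers approximate simulation. Let $X_t\sim\mathcal N(0,1)$, and suppose only that $Y_t-X_t$ has second moment $\sigma^2$ and is uncorrelated with $X_t$, as in rotated dithered quantization \cite{kobus}. Then $Y_t/(1+\sigma^2)$ has distortion $D=\sigma^2/(1+\sigma^2)$, and $R(D)$ equals the mutual information of the Gaussian channel. For a Gaussian input, giving up exact Gaussian noise in this way therefore saves at most $O(1/d)$ at a given delay.

\section{Conclusion}

For the non-degenerate memoryless problems considered here, block codes are optimal among all streaming codes up to $O(1/d)$ nats per sample, under either a maximal or a mean delay constraint. Tree and trellis codes may reduce computation, but they cannot improve the leading term of the trade-off between rate and delay. We have not determined the coefficient of $1/d$. Sources with memory, and mean delay for codes that finalize their outputs out of order, also remain open.

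\appendix

Here we prove Proposition~\ref{prop:spread}. We use two standard inequalities. The first is the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_P\psi\le\D(P\|Q)+\ln\E_Qe^\psi,
\end{equation}
valid when $\psi$ is nonnegative or $P$-integrable. The second is Esseen's concentration inequality \cite[Ch.~1]{petrov}. It states that there is an absolute constant $C_0$ such that, for $0<a\le1$ and any real variable $Z$ with characteristic function $\chi$,
\begin{equation}\label{eq:esseen}
\sup_x\pr{x\le Z\le x+1}\le\frac{C_0}a\int_{-a}^a|\chi(\theta)|\,d\theta.
\end{equation}

\medskip
\noindent\emph{Step 1: smoothing to scale $\sqrt k$.}
For $u\ge k$, define
\begin{equation}
\tilde\omega_u(z)=\frac1{\pi\sqrt k}\int\frac{\omega_u(z-x)}{1+x^2/k}\,dx.
\end{equation}
This is the convolution of $\omega_u$ with a Cauchy density of scale $\sqrt k$, so
\begin{equation}\label{eq:tilde}
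\int\tilde\omega_u=\pi,\qquad|\tilde\omega_u'|\le\tilde\omega_u/\sqrt k.
\end{equation}
With both sums running over $u-k<i\le u$, put
\begin{equation}
Z=\sum_i\big(\iota_i-m(Y_i)\big),\qquad z_u=\beta_{u-k}+b_u-b_{u-k}-\sum_im(Y_i).
\end{equation}
We claim that
\begin{equation}\label{eq:step1}
\eta_u\le\E\ln\big(1+k\tilde\omega_u(z_u)\big)+\delta_u+C.
\end{equation}

By (\ref{eq:S}), we have $\beta_u=z_u-Z-(S_u-S_{u-k})$. The function $\ln(1+k\omega_u)$ is $1$-Lipschitz, so (\ref{eq:abs}) gives
\begin{equation}\label{eq:three}
\eta_u\le\E\ln\frac{1+k\omega_u(z_u-Z)}{1+Z^2/k}+\E\ln(1+Z^2/k)+F_u-F_{u-k}+1.
\end{equation}
Condition on $(W,Y^u,X^{u-k})$, which determines both $z_u$ and $\omega_u$. We apply (\ref{eq:dv}) to each expectation in (\ref{eq:three}), with reference law $Q=Q_{u-k,u}$ for the last $k$ samples. By (\ref{eq:cond}), each change of measure costs at most $F_u-F_{u-k}$ on average. Since $\E_QZ^2=\sum_iv(Y_i)$,
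\begin{equation}\label{eq:second}
\E\ln(1+Z^2/k)\le F_u-F_{u-k}+\frac1k\sum_i\E v(Y_i).
\end{equation}
In particular, both expectations in (\ref{eq:three}) are finite.

Let $q=\sup_xQ\{x\le Z\le x+1\}$. If at least $ak$ of the $k$ outputs are $a$-good, the characteristic function of $Z$ under $Q$ has modulus at most $e^{-a^2k\theta^2}$ on $[-a,a]$. In that case (\ref{eq:esseen}) gives $q\le C/\sqrt k$. Otherwise we use $q\le1$. By (R2), it follows that $\E[q\sqrt k]\le C$.

The logarithm of $h(x)=\omega_u(z_u-x)/(1+x^2/k)$ is $2$-Lipschitz. Splitting $\R$ into unit intervals, we get
\begin{equation}
\E_Qh(Z)\le e^2q\int h=\pi e^2q\sqrt k\,\tilde\omega_u(z_u).
\end{equation}
Consequently,
\begin{equation}
\E_Q\frac{1+k\omega_u(z_u-Z)}{1+Z^2/k}\le\big(1+\pi e^2q\sqrt k\big)\big(1+k\tilde\omega_u(z_u)\big).
\end{equation}
By (\ref{eq:dv}) and Jensen's inequality, the first expectation in (\ref{eq:three}) is at most $F_u-F_{u-k}+C+\E\ln(1+k\tilde\omega_u(z_u))$. Together with (\ref{eq:second}), this proves (\ref{eq:step1}).

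\medskip
\noindent\emph{Step 2: reduction to a random walk.}
Let $s\in\{t,t+J\}$. For $1\le j\le J$, put $u_j=s+j+k$ and $U_j=\iota_{s+1}+\dots+\iota_{s+j}$. Note that $u_j\le t+L$. By (\ref{eq:S}),
\begin{equation}
z_{u_j}=\beta_s-U_j+c_j-(S_{s+j}-S_s),\qquad c_j=b_{u_j}-b_s-\sum_{i=s+j+1}^{u_j}m(Y_i).
\end{equation}
Define
\begin{equation}
g_j(x)=\sqrt{k\,\tilde\omega_{u_j}(x+c_j)},\qquad\Phi(x)=\frac1J\sum_{j=1}^Jg_j(x-U_j).
\end{equation}
The functions $g_j$ are determined by $(W,Y^{t+L})$. By (\ref{eq:tilde}), they satisfy
\begin{equation}\label{eq:norms}
\|g_j\|_2^2=\pi k,\qquad\|g_j'\|_2^2\le\pi/4.
\end{equation}
The function $\ln(1+k\tilde\omega_u)$ is $k^{-1/2}$-Lipschitz, and $\ln(1+g^2)\le2\ln(1+g)$ for $g\ge0$. Using (\ref{eq:abs}), the monotonicity of $F$ and the concavity of the logarithm, we obtain
\begin{equation}\label{eq:step2}
\frac1J\sum_{j=1}^J\E\ln\big(1+k\tilde\omega_{u_j}(z_{u_j})\big)
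\le2\E\ln(1+\|\Phi\|_\infty)+\frac{F_{t+L}-F_t+1}{\sqrt k}.
\end{equation}
Here we replaced $\Phi(\beta_s)$ by $\|\Phi\|_\infty$, which removes all dependence on $X^s$. Let $\E^*$ denote expectation when $(W,Y^{t+L})$ has its true law and, given it, $X_{s+1}^{s+J}$ has law $Q_{s,s+J}$. By (\ref{eq:kappa}) and (\ref{eq:dv}),
\begin{equation}\label{eq:change}
\E\ln(1+\|\Phi\|_\infty)\le\kappa(s,s+J;t+L)+\ln\big(1+\E^*\|\Phi\|_\infty\big).
\end{equation}

\medskip
\noindent\emph{Step 3: $\E^*\|\Phi\|_\infty\le C$.}
We use the Fourier method for averages along irregular paths, as in \cite{catellier}. Write $\hat g(\theta)=\int g(x)e^{-\mathrm i\theta x}dx$, extended to $L^2$. Since $\Phi$ and $\Phi'$ are square integrable, $\hat\Phi$ is integrable and $\|\Phi\|_\infty\le\frac1{2\pi}\int|\hat\Phi|$. The Cauchy--Schwarz inequality, Plancherel's identity and (\ref{eq:norms}) bound the high frequencies:
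\begin{equation}\label{eq:high}
\int_{|\theta|>a}|\hat\Phi(\theta)|\,d\theta\le\sqrt{2/a}\,\sqrt{2\pi}\,\|\Phi'\|_2\le C.
\end{equation}

For the low frequencies, fix $(W,Y^{t+L})$ and write $Q=Q_{s,s+J}$. Under $Q$ the increments of $U_j$ are independent, so for $j\le l$,
\begin{equation}
r_{jl}(\theta)=r_{lj}(\theta):=\big|\E_Qe^{\mathrm i\theta(U_l-U_j)}\big|=\prod_{i=s+j+1}^{s+l}|\chi_{Y_i}(\theta)|.
\end{equation}
Put $\Gamma(\theta)=\max_j\frac1J\sum_lr_{jl}(\theta)$, which is at most one. Since $\hat\Phi(\theta)=\frac1J\sum_j\hat g_j(\theta)e^{-\mathrm i\theta U_j}$ and $2|\hat g_j\hat g_l|\le|\hat g_j|^2+|\hat g_l|^2$,
\begin{equation}
\E_Q|\hat\Phi(\theta)|^2\le\frac1{J^2}\sum_{j,l}|\hat g_j(\theta)\hat g_l(\theta)|\,r_{jl}(\theta)\le\Gamma(\theta)\,\frac1J\sum_j|\hat g_j(\theta)|^2.
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{eq:norms}),
\begin{equation}\label{eq:low}
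\E_Q\int_{-a}^a|\hat\Phi(\theta)|\,d\theta\le\Big(2\pi^2k\int_{-a}^a\Gamma(\theta)\,d\theta\Big)^{1/2}.
\end{equation}

Suppose that every $k$ consecutive outputs among $Y_{s+1}^{s+J}$ include at least $ak$ that are $a$-good. Then $r_{jl}(\theta)\le\exp(-a^2k\theta^2\lfloor|j-l|/k\rfloor)$ for $|\theta|\le a$, and hence
\begin{equation}
\sum_lr_{jl}(\theta)\le\frac{2k}{1-e^{-a^2k\theta^2}}\le2k+\frac2{a^2\theta^2}.
\end{equation}
As $J$ and $k^2$ are comparable, this gives
\begin{equation}
\int_{-a}^a\Gamma(\theta)\,d\theta\le\frac{4k}J+\int_\R\min\Big\{1,\frac2{a^2J\theta^2}\Big\}\,d\theta\le\frac Ck.
\end{equation}
By (R2), the supposition fails with probability at most $Je^{-ak}/a\le C/k$, and in that case $\int_{-a}^a\Gamma\le2$. Thus $\E\int_{-a}^a\Gamma\le C/k$. Averaging (\ref{eq:low}) with Jensen's inequality and adding (\ref{eq:high}) proves $\E^*\|\Phi\|_\infty\le C$.

\medskip
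\noindent\emph{Step 4: conclusion.}
By (\ref{eq:step1}), (\ref{eq:step2}), (\ref{eq:change}) and Step 3, for $s\in\{t,t+J\}$,
\begin{equation}
\frac1J\sum_{u=s+k+1}^{s+k+J}(\eta_u-\delta_u)\le2\kappa(s,s+J;t+L)+\frac{F_{t+L}-F_t}{\sqrt k}+C.
\end{equation}
Average over the two values of $s$. By (\ref{eq:super}) and the nonnegativity of $\kappa$,
\begin{equation}
\kappa(t,t+J;t+L)+\kappa(t+J,t+2J;t+L)\le\kappa(t,t+L;t+L),
\end{equation}
and (\ref{eq:spread}) follows. \hfill$\square$

\end{document}
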